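# A Short Proof of the Fairness Guarantee for Two-Stage Recommender Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Joachims proposed two rules, the union rule and the monotone rule, for deciding how many items of each group a first-stage recommender should pass on. They showed that with high probability both rules keep enough relevant items in expectation, even when run on biased click logs. The complete argument has a separate proof for each rule and rests on the empirical Bernstein inequality, which in turn rests on Bennett's inequality and on concentration for self-bounding functions. We replace this chain with a self-contained proof whose only analytic tools are the product rule and a quadratic estimate for the logarithm. A single event settles both rules, with the original constants and at most half the original failure probability. The same event shows that, for the click-based bound, neither rule's safeguard against multiple testing is needed. We also prove the version for an arbitrary confidence bound, by a classical argument of a few lines.

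## 1 Introduction

A recommender with a very large catalog usually works in two stages: a cheap model shortlists items, and an expensive model ranks the shortlist. Relevant items that miss the shortlist cannot be recovered later. If, say, the cheap model underrates new sellers, then no amount of care in the second stage will give them fair exposure.

Wang and Joachims [12] address this by choosing, for each group of items, how many of its top-scored members to keep. Their main result is that two threshold selection rules meet a prescribed target with probability at least $1-\alpha$. It has two layers. Their two theorems assume that a lower confidence bound is given. A proposition then supplies such a bound from logged clicks, which turns the theorems into a guarantee for the algorithm that is actually run.

Nearly all of the difficulty is in the second layer, where it is handled by citing Maurer and Pontil [7]. Written out, that proof uses:

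1. an entropy-method concentration theorem for self-bounding functions [6];
2. a fourth-degree polynomial inequality, to show that the sample variance is self-bounding;
3. Bennett's inequality, joined to the resulting variance estimate by a union bound;
4. a selection argument for each of the two rules.

In this paper, we prove the guarantee for the algorithm without any of these four steps. Keeping more items can only increase the weighted click count of each logged request. A statistic that increases with these counts therefore has to be controlled at just one threshold, the largest one that misses the target. The confidence bound of [12] is not monotone in this sense, but a short calculation controls it by a statistic that is.

**Contributions.** Our main contribution is this direct proof (Theorem 2), which uses no external result. It also shows that one may simply take the first threshold whose uncorrected bound reaches the target, and this threshold is never larger than the output of either rule.

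To cover the result of [12] in full, we also prove both of its theorems for an arbitrary confidence bound (Theorem 1). That proof is shorter than the two it replaces, but it is the standard multiple-testing argument, and we claim no improvement on that argument. Our claim of a simpler proof concerns the complete guarantee, from the click logs to the selected threshold.

## 2 Further Related Work

The monotone rule goes back to the risk-controlling prediction sets of Bates et al. [3]. Angelopoulos et al. [1] recast such rules as multiple tests. In their terms, the union rule is the Bonferroni correction and the monotone rule is fixed-sequence testing [4]. Our proof of Theorem 1 follows this view.

The empirical Bernstein inequalities of Audibert et al. [2] and of Maurer and Pontil [7] control the sample mean and the sample variance separately. Another approach studies the wealth of a gambler who bets on the data [14]. Orabona and Jun [10] obtain an empirical Bernstein bound by estimating the wealth of the best constant bet from below, and Ryu et al. [11] use betting on nonnegative data for off-policy selection. Proposition 2 is an estimate of the kind used in [10]. The bounds there hold uniformly in time and pay a term that grows with the sample size, so they do not give the constants of [12].

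That no such term is needed at a fixed sample size (Proposition 1) was conjectured by Wang and Zhao [13] and by Gaffke [5]. It was proved by Ming et al. [8], the work closest to ours. They show that normalized elementary symmetric polynomials form a demi-supermartingale, and they stop it at a first passage. We borrow their idea of combining a first passage with monotonicity, but we stop in the betting fraction itself, so neither construction is needed. The product-rule identity we use, and the device of proving validity with leave-one-out multipliers, appear in Orabona [9], who credits them to Zhu and Duchi [15].

## 3 First-Stage Fairness and Logged Feedback

We use the model of [12]. The guarantee concerns one group at a time, so we fix a group and drop it from the notation. We write $[k]=\{1,\dots,k\}$.

A request consists of a query $Q$ and a vector $\mathbf R$ of binary relevances. A fixed relevance model ranks the items of the group as a function of $Q$, and $R^j$ denotes the relevance of the item at rank $j$. Keeping the top $t$ items yields
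$$U(t)=\mathbb E\Big[\sum_{j\in[t]}R^j\Big]$$
relevant items in expectation. Given a target $U^\star$, we call $t$ *fair* if $U(t)\ge U^\star$ and *unfair* otherwise. Thresholds range over $[T]$, where $T$ is the $t_g^{\max}$ of [12]. The following assumption is in force throughout.

**Assumption 1.** $U(T)\ge U^\star>0$.

There is nothing to select when $T=1$, so let $T\ge2$. The rules use statistics $\hat U^-(t,\beta)$, defined for $t\in[T-1]$ and $\beta\in(0,1)$. We say that $t$ is *certified at level $\beta$* if $\hat U^-(t,\beta)\ge U^\star$. For $\alpha\in(0,1)$, the two rules are
$$\hat t^{\,\mathrm{union}}=\min\Big\{t\in[T-1]:\ t\text{ is certified at level }\tfrac{\alpha}{T-1}\Big\},$$
$$\hat t^{\,\mathrm{mono}}=\min\big\{t\in[T-1]:\ t,\dots,T-1\text{ are all certified at level }\alpha\big\},$$
where $\min\emptyset=T$.

The log contains $m\ge2$ independent requests. In request $i$, the item at rank $j$ receives the click $C_i^j=O_i^jR_i^j$. Here $O_i^j\in\{0,1\}$ records whether the user saw the item, and the propensity $p_i^j=\Pr(O_i^j=1\mid Q_i,\mathbf R_i)$ is known. For a clipping parameter $\lambda>0$, the weighted click counts are
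$$Z_i^t=\sum_{j\in[t]}\min\big(\lambda,1/p_i^j\big)\,C_i^j,\qquad \mathbf Z^t=(Z_i^t)_{i\in[m]}.$$
Besides independence over $i$, we need only that
$$0\le Z_i^1\le\dots\le Z_i^T,\qquad Z_i^t\le t\lambda,\qquad \mathbb E Z_i^t\le U(t).\tag{1}$$
The last inequality holds because, given $(Q_i,\mathbf R_i)$, the $j$-th summand has expectation $\min(\lambda p_i^j,1)R_i^j\le R_i^j$.

For $\mathbf z\in\mathbb R^m$, let $\bar z$ be its mean and let $S(\mathbf z)=\sum_i(z_i-\bar z)^2$. The sample variance is then $S(\mathbf z)/(m-1)$, and the click-based bound of [12] reads
$$\hat U^-(t,\beta)=\bar Z^t-\sqrt{\frac{2S(\mathbf Z^t)\ln(2/\beta)}{m(m-1)}}-\frac{7t\lambda\ln(2/\beta)}{3(m-1)}.\tag{2}$$

## 4 Fairness of the Threshold Selection Rules

We first treat a bound whose validity is assumed. We then introduce a monotone statistic and use it to prove the guarantee for the bound (2) from first principles. The second argument does not depend on the first.

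### 4.1 Rules with an Arbitrary Confidence Bound

The next statement comprises the two theorems of [12, Section 4.1].

**Theorem 1.** *Suppose that $\Pr\big(\hat U^-(t,\beta)>U(t)\big)\le\beta$ for all $t\in[T-1]$ and $\beta\in(0,1)$. Then for every $\alpha\in(0,1)$, each of $\hat t^{\,\mathrm{union}}$ and $\hat t^{\,\mathrm{mono}}$ is fair with probability at least $1-\alpha$.*

*Proof.* Every unfair threshold lies in $[T-1]$ and, by hypothesis, is certified at level $\beta$ with probability at most $\beta$. The union rule fails only if one of these at most $T-1$ thresholds is certified at level $\alpha/(T-1)$. The monotone rule fails only if the largest of them is certified at level $\alpha$. Each of these two events has probability at most $\alpha$. ∎

In this generality the union bound cannot be avoided, because the theorem contains it. Let $U(t)=0$ for $t<T$ and $U(T)=U^\star=1$, and take any events $A_1,\dots,A_{T-1}$, each of probability at most $\alpha/(T-1)$. Set $\hat U^-(t,\beta)=\mathbb 1_{A_t}$ if $\beta\ge\alpha/(T-1)$, and $\hat U^-(t,\beta)=0$ otherwise. This bound satisfies the hypothesis, and the union rule fails exactly on $\bigcup_tA_t$. The click data have more structure, which we now exploit.

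### 4.2 A Monotone Statistic

For $u>0$ and $\mathbf z\in[0,\infty)^m$, define
$$W_u(\mathbf z)=\max_{0\le\theta\le1}\ \prod_{i\in[m]}\Big(1-\theta+\theta\,\frac{z_i}{u}\Big).$$
All factors are nonnegative, so $W_u$ is nondecreasing in every coordinate. The first proposition says that $W_u$ is rarely large when the means are at most $u$.

**Proposition 1** (Ming et al. [8]). *If $Z_1,\dots,Z_m$ are independent and nonnegative with $\mathbb EZ_i\le u$, then $\Pr\big(W_u(\mathbf Z)\ge c\big)\le1/c$ for every $c>1$.*

The second is deterministic. It says that $\bar z$ cannot be far above $u$ unless $W_u(\mathbf z)$ is large.

**Proposition 2.** *If $\ell>0$ and $W_u(\mathbf z)\le e^{\ell}$, then*
$$\bar z-\frac{\sqrt{2\ell S(\mathbf z)}}{m}-\frac{\ell\,\bar z}{m}\le u.$$

Both propositions are proved in full in Appendices A and B.

### 4.3 Rules with the Bound from User Feedback

We can now treat both rules at once.

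**Theorem 2.** *Let $\hat U^-$ be given by (2), with any $\lambda>0$. For every $\beta\in(0,1)$, with probability at least $1-\beta/2$, all thresholds certified at level $\beta$ are fair. In particular, for every $\alpha\in(0,1)$,*
$$\Pr\big(U(\hat t^{\,\mathrm{mono}})<U^\star\big)\le\frac\alpha2,\qquad \Pr\big(U(\hat t^{\,\mathrm{union}})<U^\star\big)\le\frac{\alpha}{2(T-1)}.$$

*Proof.* We may assume that some threshold is unfair. Let $s<T$ be the largest one, and put $u=U^\star$ and $\ell=\ln(2/\beta)$. By (1), $\mathbb EZ_i^s\le U(s)<u$. Hence Proposition 1 gives $W_u(\mathbf Z^s)<e^\ell$ with probability at least $1-\beta/2$.

On this event, every $t\le s$ satisfies $W_u(\mathbf Z^t)\le W_u(\mathbf Z^s)<e^\ell$, by (1) and the monotonicity of $W_u$. Therefore
$$\hat U^-(t,\beta)\ <\ \bar Z^t-\frac{\sqrt{2\ell S(\mathbf Z^t)}}{m}-\frac{\ell\,\bar Z^t}{m}\ \le\ U^\star .$$
The first inequality is a term-by-term comparison with (2), using $\bar Z^t\le t\lambda$. The second is Proposition 2. So no unfair threshold is certified.

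Finally, each rule returns either the fair threshold $T$ or a threshold certified at its own level. Taking $\beta=\alpha$ and $\beta=\alpha/(T-1)$ gives the two stated bounds. ∎

The point-wise validity of (2), which [12] uses as an input, is a by-product here. The same argument with $s=t$ and any $u>U(t)$ gives $\Pr(\hat U^-(t,\beta)\ge u)\le\beta/2$. Letting $u$ decrease to $U(t)$ gives $\Pr(\hat U^-(t,\beta)>U(t))\le\beta/2$.

### 4.4 Smaller Candidate Sets

The union rule guards against multiple testing by dividing $\alpha$, and the monotone rule by checking all larger thresholds. Theorem 2 shows that the bound (2) needs neither precaution. The rule
$$\hat t^{\,\mathrm{first}}=\min\{t\in[T-1]:\ t\text{ is certified at level }\alpha\},$$
again with $\min\emptyset=T$, is fair with probability at least $1-\alpha/2$.

Since (2) is increasing in $\beta$, every log satisfies
$$\hat t^{\,\mathrm{first}}\le\min\big(\hat t^{\,\mathrm{union}},\hat t^{\,\mathrm{mono}}\big).$$
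Any upper bound on the candidate-set size of either rule, such as the asymptotic one in [12], therefore holds for $\hat t^{\,\mathrm{first}}$ too.

This rule can differ from the monotone rule, because (2) need not increase with $t$. For instance, if the log has no click at rank $t+1$, then $\hat U^-(t+1,\beta)<\hat U^-(t,\beta)$.

## 5 Conclusion

For an arbitrary confidence bound, the two theorems of Wang and Joachims are the Bonferroni and fixed-sequence principles. For the bound that their algorithm uses, we gave a complete proof from two elementary calculations and a single event at the largest unfair threshold. The proof needs no concentration result for the sample variance and no union bound. It also lowers the failure probability and justifies a simpler rule whose candidate sets are never larger.

## References

[1] A. N. Angelopoulos, S. Bates, E. J. Candès, M. I. Jordan, and L. Lei. 2021. Learn then test: Calibrating predictive algorithms to achieve risk control. arXiv:2110.01052.

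[2] J.-Y. Audibert, R. Munos, and C. Szepesvári. 2009. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science* 410.

[3] S. Bates, A. Angelopoulos, L. Lei, J. Malik, and M. I. Jordan. 2021. Distribution-free, risk-controlling prediction sets. *Journal of the ACM* 68. arXiv:2101.02703.

[4] P. Bauer. 1991. Multiple testing in clinical trials. *Statistics in Medicine* 10.

[5] N. Gaffke. 2005. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Mathematical Methods of Statistics* 14.

[6] A. Maurer. 2006. Concentration inequalities for functions of independent variables. *Random Structures & Algorithms* 29.

[7] A. Maurer and M. Pontil. 2009. Empirical Bernstein bounds and sample variance penalization. In *COLT*. arXiv:0907.3740.

[8] J. Ming, A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith. 2026. Combining e-values using demi-supermartingales. arXiv:2603.10329.

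[9] F. Orabona. 2026. Leave-one-out testing by betting. arXiv:2612.40567.

[10] F. Orabona and K.-S. Jun. 2024. Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Transactions on Information Theory* 70. arXiv:2110.14099.

[11] J. J. Ryu, J. Kwon, B. Koppe, and K.-S. Jun. 2025. Improved offline contextual bandits with second-order bounds: Betting and freezing. arXiv:2502.10826.

[12] L. Wang and T. Joachims. 2023. Uncertainty quantification for fairness in two-stage recommender systems. In *WSDM*. arXiv:2205.15436.

[13] W. Wang and L. H. Zhao. 2003. Nonparametric tests for the mean of a non-negative population. *Journal of Statistical Planning and Inference* 110.

[14] I. Waudby-Smith and A. Ramdas. 2024. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B* 86.

[15] Zhu and Duchi. 2026. arXiv:2609.05360. Cited as reported in [9].

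## A Proof of Proposition 1

Put $X_i=Z_i/u-1$, so that $X_i\ge-1$ and $\mathbb EX_i\le0$. For $\theta\in[0,1]$, let
$$M(\theta)=\prod_{i}(1+\theta X_i),\qquad M_j(\theta)=\prod_{i\ne j}(1+\theta X_i).$$
These functions are continuous, nonnegative, and equal to $1$ at $\theta=0$. Moreover, $W_u(\mathbf Z)=\max_\theta M(\theta)$, and the product rule gives $M'=\sum_jX_jM_j$.

Let $\tau$ be the first $\theta\in[0,1]$ at which $M$ reaches $c$, with $\tau=1$ if there is none. Define $\tau_j$ from $M_j$ in the same way. If $X_j\ge0$, then $M\ge M_j$ and so $\tau\le\tau_j$. If $X_j\le0$, then $M\le M_j$ and so $\tau\ge\tau_j$. In either case, replacing $\tau$ by $\tau_j$ cannot decrease $X_j\int_0^\tau M_j$. Hence
$$c\,\mathbb 1\{W_u(\mathbf Z)\ge c\}\ \le\ M(\tau)\ =\ 1+\sum_jX_j\int_0^{\tau}M_j(\theta)\,d\theta\ \le\ 1+\sum_jX_j\int_0^{\tau_j}M_j(\theta)\,d\theta .$$
The last integral lies in $[0,c]$ and is a function of $(X_i)_{i\ne j}$ alone, so it is independent of $X_j$. Each term of the last sum therefore has expectation at most $0$. Taking expectations gives $c\Pr(W_u(\mathbf Z)\ge c)\le1$. ∎

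## B Proof of Proposition 2

Fix $w>0$ and put $y=\bar z+w$. For any $x\ge w$, every $r$ between $x$ and $y$ is at least $w$, so
$$0\ \le\ \frac{x-y}{y}-\ln\frac xy\ =\ \int_y^x\frac{r-y}{ry}\,dr\ \le\ \frac{(x-y)^2}{2wy}.$$
Using the upper estimate at $x=z_i+w$ and the lower estimate at $x=u+w$, we get
$$\ln\frac{z_i+w}{u+w}\ \ge\ \frac1y\Big(z_i-u-\frac{(z_i-\bar z)^2}{2w}\Big).$$
The ratio on the left is the $i$-th factor in the definition of $W_u(\mathbf z)$ at $\theta=u/(u+w)$. The left-hand sides therefore sum to at most $\ell$. Summing over $i$ and multiplying by $y$ gives
$$m(\bar z-u)\ \le\ \ell\,\bar z+\ell w+\frac{S(\mathbf z)}{2w}.$$
The infimum of the last two terms over $w>0$ is $\sqrt{2\ell S(\mathbf z)}$. Dividing by $m$ completes the proof. ∎
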